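# A Short Proof of Local Convergence for an Iterative Computation of the Structured Pseudospectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Martínez and Cortés introduced an iteration for the pseudospectral abscissa of a real matrix under sparsity, entry-wise and energy constraints, and proved that it converges locally at a linear rate. We give a short, self-contained proof of their theorem. As in their work, the optimal rightmost eigenvalue must be simple and unique up to conjugation, a non-saturation condition must hold, and a rate constant must be less than one. One line of inequalities replaces the analysis of saturation patterns, and an elementary angle estimate replaces the group-inverse calculus. Under the same hypotheses, the proof removes a factor $\sqrt n$ from the rate and shows that the output error is at most quadratic in the stopping tolerance.

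## I. Introduction

A stable linear network can be destabilized by changing a few of its edge weights. The structured pseudospectral abscissa measures how far to the right such changes can push the spectrum, given a set of vulnerable edges and an energy budget. Computing it is a nonconvex problem. The method of Liu, Martínez and Cortés [1] alternates between computing eigenvectors and maximizing a linear function. Its main guarantee is the local convergence theorem [1, Theorem IV.6], which this paper derives from two elementary estimates.

*Literature review:* The method descends from the iteration of Guglielmi and Overton [2] for unstructured perturbations, which [3] adapts to Toeplitz matrices. Related approaches use matrix differential equations [4] or other fixed-point iterations [5]. For entry-wise constraints, the only convergence proof of this iteration that we know is the one in [1]. It has two parts. The first shows that the solution of the linear subproblem is Lipschitz, through a formula involving its saturated entries and a case analysis of how those entries change. The second imports two theorems from [2]: a formula for the derivative of a normalized eigenvector product, and a bound on a group inverse.

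We keep the plan of [1], [2], which is to compose two sensitivity bounds into a contraction. The tools we use for these bounds also have a history. The iteration is a full-step conditional gradient method, studied on strongly convex sets in [6]. Our constraint set can have flat faces, so we use quadratic growth at the optimizer only, as in Dunn [7] and in the local scaling inequality of [8]. Deducing Lipschitz stability from quadratic growth is standard [9]. Using the eigenprojector to avoid normalizing eigenvectors is classical [10], [11], and our eigenvector estimate could also be obtained by combining its derivative with the group-inverse bound of [2]. We prove the estimate directly.

*Statement of contributions:* We prove [1, Theorem IV.6] with its original constants, read as explained in Remark III.2. Two observations shorten the argument. First, a single unsaturated entry with nonzero objective coefficient makes the multiplier of the energy constraint positive. This alone gives the Lipschitz bound, whichever other entries are saturated. Second, the subproblem is unchanged by positive scaling of its objective, so the eigenvector normalization never has to be differentiated. We use no result from [1] or [2]. Under the same spectral and non-saturation hypotheses, Theorem IV.3 gives a local rate without the factor $\sqrt n$ and a quadratic error bound.

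## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2\le\|\cdot\|_F$ for the spectral and Frobenius norms. For real matrices, $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The largest real part of an eigenvalue of $X$ is $\alpha(X)$, and the eigenvalues attaining it are *rightmost*. The second smallest singular value of $X\in\mathbb C^{n\times n}$ is $\sigma_{n-1}(X)$. Following [2], unit vectors $x,y$ are *RP-compatible* if $y^*x$ is real and positive.

*Standard facts:* We use the following textbook results.

- The eigenvalues of a matrix, counted with multiplicity, depend continuously on it [12].
- If $\ker N=\mathbb Cx$ with $x\neq0$, then $\sigma_{n-1}(N)>0$ and $|Nu|\ge\sigma_{n-1}(N)\operatorname{dist}(u,\mathbb Cx)$ for all $u$. Also, $|\sigma_{n-1}(X)-\sigma_{n-1}(Y)|\le\|X-Y\|_2$ [12].
- (Multiplier rule [13, Section 8.3].) Let $f$ be concave and $g$ convex, both real-valued on a convex set $\mathcal C$, with $g<0$ somewhere. If $z$ maximizes $f$ over $\mathcal C\cap\{g\le0\}$, then there is $\nu\ge0$ such that $\nu g(z)=0$ and $z$ maximizes $f-\nu g$ over $\mathcal C$.

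*An angle inequality:* If $|y|=1$ and $y^*w=0$, then for every $z\in\mathbb C^n$,
$$|y^*z|\,|w|\le|z|\operatorname{dist}(w,\mathbb Cz).\tag{1}$$
Indeed, the right-hand side equals $(|z|^2|w|^2-|z^*w|^2)^{1/2}$, so by symmetry it also equals $|w|\operatorname{dist}(z,\mathbb Cw)$. Moreover, $|z-aw|\ge|y^*(z-aw)|=|y^*z|$ for all $a\in\mathbb C$.

## III. Problem statement

Fix $n\ge2$, $A\in\mathbb R^{n\times n}$, $\epsilon>0$, a set $\mathcal E_p$ of index pairs, and possibly infinite bounds $\underline\Delta_{ij}\le0\le\overline\Delta_{ij}$. Let $\mathcal H$ be the box of real matrices $\Delta$ that vanish outside $\mathcal E_p$ and satisfy $\underline\Delta_{ij}\le\Delta_{ij}\le\overline\Delta_{ij}$ on $\mathcal E_p$. Set
$$\mathcal H'=\{\Delta\in\mathcal H:\|\Delta\|_F\le\epsilon\},\qquad \alpha_{\epsilon,\mathcal H}(A)=\max_{\Delta\in\mathcal H'}\alpha(A+\Delta).$$
A maximizer $\Delta_{\rm opt}$ is called a *worst-case perturbation*. For a real matrix $M=[m_{ij}]$, let
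$$\operatorname{Sol}(M)=\arg\max_{\Delta\in\mathcal H'}\langle\Delta,M\rangle.\tag{2}$$
This set is nonempty, and $\operatorname{Sol}(tM)=\operatorname{Sol}(M)$ for $t>0$.

The iteration [1, Algorithm 2] starts from a real matrix $\Delta_0$. At step $k$ it finds a rightmost eigenvalue $\lambda_k$ of $A+\Delta_k$, with RP-compatible right and left eigenvectors $x_k,y_k$, and takes
$$\Delta_{k+1}\in\operatorname{Sol}\big(\operatorname{Re}(y_kx_k^*)\big).\tag{3}$$
Given a tolerance $\mathrm{tol}_\Delta>0$, its output is $\hat\alpha=\operatorname{Re}\lambda_{k+1}$ for the first $k$ with $\|\Delta_{k+1}-\Delta_k\|_2\le\mathrm{tol}_\Delta$. We allow any choice in (3). Lemma A.2 checks that the particular routine used in [1] makes such a choice.

**Assumption 1** (Non-saturation of a pair $(\Delta,M)$). There is $(i,j)\in\mathcal E_p$ with $\underline\Delta_{ij}<\Delta_{ij}<\overline\Delta_{ij}$ and $m_{ij}\ne0$.

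We call $\ell>0$ *admissible* for $(\Delta,M)$ if there is $\delta>0$ such that
$$\|\Delta'-\Delta\|_F\le\ell\epsilon\|M'-M\|_F\tag{4}$$
whenever $\|M'-M\|_F\le\delta$ and $\Delta'\in\operatorname{Sol}(M')$. This is the defining property of the constant $\ell$ in [1, Lemma IV.5]. Our goal is the following result.

**Theorem III.1** (Local convergence, [1, Theorem IV.6]). *Let $\Delta_{\rm opt}$ be a worst-case perturbation. Suppose that the rightmost eigenvalue $\lambda$ of $A+\Delta_{\rm opt}$ is simple and unique up to conjugation, with RP-compatible right and left eigenvectors $x,y$. Put $M=\operatorname{Re}(yx^*)$ and let $(\Delta_{\rm opt},M)$ satisfy Assumption 1. Then this pair has an admissible constant. For any admissible $\ell$, define*
$$r=\frac{4\sqrt n\,\ell\epsilon}{\sigma_{n-1}(A-\lambda I)\,(y^*x)^2}.\tag{5}$$
*If $r<r^\dagger<1$ and $\Delta_0$ is close enough to $\Delta_{\rm opt}$, then*
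$$\|\Delta_k-\Delta_{\rm opt}\|_2\le(r^\dagger)^k\|\Delta_0-\Delta_{\rm opt}\|_2\quad\text{for all }k\ge0,\tag{6}$$
*$\operatorname{Re}\lambda_k\to\alpha_{\epsilon,\mathcal H}(A)$, and*
$$|\hat\alpha-\alpha_{\epsilon,\mathcal H}(A)|\le\frac{\sqrt n\,r^\dagger\|M\|_F}{(1-r^\dagger)\,y^*x}\,\mathrm{tol}_\Delta+O(\mathrm{tol}_\Delta^2).\tag{7}$$
*The same holds with $A+\Delta_{\rm opt}$ in place of $A$ in (5).*

*Remark III.2 (Reading of the original statement).*

1. Formula (5) is the one printed in [1], but the group inverse estimated in its proof is that of $A+\Delta_{\rm opt}-\lambda I$. We therefore prove both versions.
2. In [1], (7) is printed with an equals sign and proved as an upper bound. Theorem IV.3 shows that it cannot be an equality.
3. We take "the rightmost eigenvalue" in [1] to mean unique up to conjugation, and this is needed. Let $A=\operatorname{diag}\big(-2,\left[\begin{smallmatrix}-1&\omega\\-\omega&-1\end{smallmatrix}\right]\big)$, $\epsilon=1$ and $\mathcal E_p=\{(1,1)\}$, with infinite bounds. For large $\omega$, all other hypotheses hold with $\Delta_{\rm opt}=e_1e_1^\top$ and $\lambda=-1$. Yet from $\Delta_0=t\Delta_{\rm opt}$ with $t<1$, the objective in (3) vanishes on all of $\mathcal H$.

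## IV. Local convergence of the iteration

We bound the sensitivity of each half of a step, and then compose the two bounds.

### A. Sensitivity of the linear subproblem

**Lemma IV.1** (One free entry gives a Lipschitz bound). *Let $\Delta\in\operatorname{Sol}(M)$, let $(\Delta,M)$ satisfy Assumption 1 at $(i,j)$, and put $\theta=\Delta_{ij}/m_{ij}$. Then $\theta>0$, $\|\Delta\|_F=\epsilon$, and*
$$\langle Z-\Delta,\ \theta M-\Delta\rangle\le0\quad\text{for all }Z\in\mathcal H.\tag{8}$$
*For every real $M'$ and every $\Delta'\in\operatorname{Sol}(M')$,*
$$\|\Delta'-\Delta\|_F\le2\theta\|M'-M\|_F.\tag{9}$$
*In particular, $\ell=2\theta/\epsilon\le2/|m_{ij}|$ is admissible.*

*Proof.* Since $0\in\mathcal H$, the multiplier rule applies to $g(Z)=\frac12(\|Z\|_F^2-\epsilon^2)$. It gives $\nu\ge0$ with $\nu g(\Delta)=0$ such that $\Delta$ maximizes $\langle Z,M\rangle-\nu g(Z)$ over $\mathcal H$. Hence $\langle Z-\Delta,M-\nu\Delta\rangle\le0$ for $Z\in\mathcal H$. The entry $(i,j)$ can move in both directions, so $\nu\Delta_{ij}=m_{ij}\ne0$. Thus $\nu=1/\theta>0$, which yields $\|\Delta\|_F=\epsilon$ and (8).

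With $D=\Delta-\Delta'$, we now have
$$\tfrac12\|D\|_F^2\ \le\ \langle D,\Delta\rangle\ \le\ \theta\langle D,M\rangle\ \le\ \theta\langle D,M-M'\rangle.$$
The first inequality restates $\|\Delta'\|_F\le\|\Delta\|_F$. The second is (8) with $Z=\Delta'$. The third holds because $\Delta'\in\operatorname{Sol}(M')$. The Cauchy–Schwarz inequality gives (9). ∎

### B. Sensitivity of the eigenvectors

**Lemma IV.2** (Perturbation up to a positive factor). *Let the rightmost eigenvalue $\lambda$ of $B\in\mathbb R^{n\times n}$ be simple and unique up to conjugation, with RP-compatible right and left eigenvectors $x,y$. Put $c=y^*x$, $\sigma=\sigma_{n-1}(B-\lambda I)$ and $M=\operatorname{Re}(yx^*)$. For all sufficiently small real $E$, the rightmost eigenvalues of $B+E$ are simple and*
$$\alpha(B+E)=\alpha(B)+\langle E,M\rangle/c+O(\|E\|_2^2).\tag{10}$$
*If $x',y'$ are RP-compatible right and left eigenvectors for one of them, then some positive multiple $M'$ of $\operatorname{Re}(y'x'^*)$ satisfies*
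$$\|M'-M\|_F\le\frac{2\|E\|_2}{\sigma c^2}+O(\|E\|_2^2).\tag{11}$$
*The implied constants depend only on $B$.*

*Proof.* By continuity, the rightmost eigenvalues of $B+E$ are a simple eigenvalue $\lambda'$ near $\lambda$ and its conjugate. Conjugation does not change $\operatorname{Re}(y'x'^*)$, so we may assume that $x',y'$ belong to $\lambda'$. Put $N=B-\lambda I$. As $E\to0$, every limit point of $x'$ is a unit vector in $\ker N=\mathbb Cx$, and every limit point of $y'$ is a unit vector in $\ker N^*=\mathbb Cy$. We can therefore rescale:
$$x+u:=\frac{c\,x'}{y^*x'},\qquad y+v:=\frac{c\,y'}{x^*y'},\qquad\text{with } y^*u=x^*v=0\text{ and } u,v\to0.$$
The eigenvalue equation becomes
$$Nu=(\lambda'-\lambda)(x+u)-E(x+u).\tag{12}$$
Both $u$ and $Nu$ are orthogonal to $y$. Applying (1) to $(w,z)=(u,x)$ and to $(w,z)=(Nu,x+u)$ gives
$$c|u|\le\operatorname{dist}(u,\mathbb Cx)\le|Nu|/\sigma,\qquad c|Nu|\le|x+u|\,|E(x+u)|,$$
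where the last distance was bounded using (12). Thus $\sigma c^2|u|\le|x+u|^2\|E\|_2$. Since $u\to0$, we get first $|u|=O(\|E\|_2)$ and then
$$|u|\le\frac{\|E\|_2}{\sigma c^2}+O(\|E\|_2^2).$$
The same argument applied to $B^*+E^*$ gives this bound for $|v|$.

Multiplying (12) by $y^*$ gives $c(\lambda'-\lambda)=y^*Ex+y^*Eu$. Since $\operatorname{Re}(y^*Ex)=\langle E,M\rangle$, taking real parts proves (10).

For (11), observe that $(y'^*x')\,y'x'^*$ is a positive multiple of $y'x'^*$, and that rescaling $x',y'$ by nonzero complex numbers $a,b$ multiplies it by $|ab|^2$. As $(y+v)^*(x+u)=c+v^*u$, it follows that
$$(1+v^*u/c)\,(y+v)(x+u)^*=yx^*+vx^*+yu^*+O(\|E\|_2^2)$$
is a positive multiple of $y'x'^*$. Take $M'$ to be its real part and use $\|vx^*+yu^*\|_F\le|u|+|v|$. ∎

### C. Convergence and accuracy

**Theorem IV.3** (Local convergence with quadratic error). *Let $\Delta_{\rm opt},\lambda,x,y,M$ satisfy the spectral and non-saturation hypotheses of Theorem III.1. Then $\Delta_{\rm opt}\in\operatorname{Sol}(M)$, and $(\Delta_{\rm opt},M)$ has an admissible constant. For any admissible $\ell$, define*
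$$\rho=\frac{2\ell\epsilon}{\sigma_{n-1}(A+\Delta_{\rm opt}-\lambda I)\,(y^*x)^2}.$$
*If $\rho<r^\dagger<1$ and $\Delta_0$ is close enough to $\Delta_{\rm opt}$, then (6) holds, $\operatorname{Re}\lambda_k\to\alpha_{\epsilon,\mathcal H}(A)$, and*
$$0\le\alpha_{\epsilon,\mathcal H}(A)-\hat\alpha\le C\,\mathrm{tol}_\Delta^2,\tag{13}$$
*with $C$ independent of $\Delta_0$ and $\mathrm{tol}_\Delta$.*

*Proof.* We use Lemma IV.2, and its notation, with $B=A+\Delta_{\rm opt}$. Let $Z\in\mathcal H'$ and $E=t(Z-\Delta_{\rm opt})$. By convexity of $\mathcal H'$, we have $\alpha(B+E)\le\alpha(B)$ for $0\le t\le1$. Letting $t\downarrow0$ in (10) gives $\langle Z-\Delta_{\rm opt},M\rangle\le0$. So $\Delta_{\rm opt}\in\operatorname{Sol}(M)$, and Lemma IV.1 supplies an admissible constant.

Put $E_k=\Delta_k-\Delta_{\rm opt}$, and suppose that $\|E_k\|_2\le\eta$ for a small fixed $\eta>0$. Let $M_k$ be the positive multiple of $\operatorname{Re}(y_kx_k^*)$ provided by Lemma IV.2, so that $\Delta_{k+1}\in\operatorname{Sol}(M_k)$. If $\eta$ is small enough, (4) and (11) give
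$$\|E_{k+1}\|_2\le\|E_{k+1}\|_F\le\ell\epsilon\|M_k-M\|_F\le\big(\rho+O(\eta)\big)\|E_k\|_2\le r^\dagger\|E_k\|_2.\tag{14}$$
By induction, (6) holds whenever $\|E_0\|_2\le\eta$.

Optimality of $\Delta_{k+1}$ gives $\langle E_{k+1},M_k\rangle\ge0$. Together with (11) and (14), this implies
$$-\langle E_{k+1},M\rangle\le\langle E_{k+1},M_k-M\rangle=O(\|E_k\|_2^2).$$
Since $\Delta_{k+1}\in\mathcal H'$, we conclude from (10) that
$$0\le\alpha_{\epsilon,\mathcal H}(A)-\operatorname{Re}\lambda_{k+1}=O(\|E_k\|_2^2).$$
This proves convergence of $\operatorname{Re}\lambda_k$. By (6), the stopping test is eventually met. At that step,
$$\mathrm{tol}_\Delta\ge\|E_k\|_2-\|E_{k+1}\|_2\ge(1-r^\dagger)\|E_k\|_2,$$
and (13) follows. ∎

It remains to compare constants.

*Proof of Theorem III.1.* Since (13) implies (7), it suffices to find an admissible constant for which $\rho\le r$. With $A+\Delta_{\rm opt}$ in (5), the given $\ell$ yields $\rho=r/(2\sqrt n)$.

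For (5) as printed, put $s=\sigma_{n-1}(A-\lambda I)$. If $\ell\ge1$, then $r<1$ and $y^*x\le1$ imply $\epsilon<s/4$. Hence $\sigma_{n-1}(A+\Delta_{\rm opt}-\lambda I)\ge s-\epsilon>3s/4$, and $\rho\le2r/(3\sqrt n)$. The case $\ell<1$ is degenerate. Since $\|M\|_F\le1$, Lemma A.1 shows that every positive number is then admissible, so $\rho$ can be made smaller than $r$. ∎

*Remark IV.4 (Comparison with the literature).* Lemma IV.1 does the work that Proposition IV.2 and Lemma IV.5 of [1] do in the original proof. Its constant is explicit, and (9) holds for all $M'$, not only nearby ones. Lemma IV.2 replaces the eigenvalue derivative formula and Theorems 5.2 and 5.5 of [2], which [1] quotes. The factor $(y^*x)^2$ in the rate comes from the two uses of (1).

## V. Conclusions

We have derived the local convergence theorem of [1] from a positive Lagrange multiplier and an angle inequality. The argument requires neither a description of the saturated entries nor a group inverse. The result remains local, and it does not address tied rightmost eigenvalues or optimizers that violate Assumption 1.

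## Appendix

Theorem IV.3 uses neither of the following lemmas. The first covers the case $\ell<1$ of the printed formula (5). The second connects (3) to the implementation in [1].

**Lemma A.1** (Small admissible constants). *In the setting of Lemma IV.1, suppose that $\|M\|_F\le1$ and that some $\ell<1$ is admissible. Then $\operatorname{Sol}(M')=\{\Delta\}$ for all $M'$ near $M$, so every positive number is admissible.*

*Proof.* Taking $Z=0$ in (8) gives $\epsilon^2\le\theta\langle\Delta,M\rangle\le\theta\epsilon$, so $\ell\epsilon<\theta$.

Let $M'$ be near $M$ and $\Delta'\in\operatorname{Sol}(M')$. By (9), $\Delta'$ is near $\Delta$. Hence Lemma IV.1 applies to $(\Delta',M')$ at the same entry, with ratio $\theta'$ near $\theta$. Thus $W'=\theta'M'-\Delta'$ has the same sign as $W=\theta M-\Delta$ at every nonzero entry of $W$.

By (8), $\Delta$ and $\Delta'$ maximize $\langle\cdot,W\rangle$ and $\langle\cdot,W'\rangle$, respectively, over the box $\mathcal H$. They therefore agree wherever $W\neq0$, so $\Delta'$ also maximizes $\langle\cdot,W\rangle$ over $\mathcal H$. Having norm $\epsilon$, it maximizes $\langle\cdot,\Delta'\rangle$ over $\mathcal H'$ as well. Hence
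$$\Delta'\in\operatorname{Sol}(W+\Delta')=\operatorname{Sol}\big(M+(\Delta'-\Delta)/\theta\big).$$
Now (4) gives $\|\Delta'-\Delta\|_F\le(\ell\epsilon/\theta)\|\Delta'-\Delta\|_F$, so $\Delta'=\Delta$. ∎

The routine [1, Algorithm 1] for (2) keeps a set of entries frozen at their bounds, initially empty. Let $D(t)$ take the frozen values on that set, the values $tm_{ij}$ on the rest of $\mathcal E_p$, and zero elsewhere. Each pass solves $\|D(t)\|_F=\epsilon$ for $t\ge0$. It then freezes every remaining entry that reaches or crosses a bound, at that bound. When no new entry is frozen, the routine returns $D(t)$.

**Lemma A.2** (The inner routine). *If $(\Delta,M)$ satisfies Assumption 1 for every $\Delta\in\operatorname{Sol}(M)$, then the routine returns an element of $\operatorname{Sol}(M)$.*

*Proof.* We claim that two properties hold before each pass, where $t$ is the previous value, initially $0$:

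- $\|D(t)\|_F\le\epsilon$.
- Entries frozen at the upper bound have $m_{ij}\ge0$ and $tm_{ij}\ge\overline\Delta_{ij}$. Those frozen at the lower bound have $m_{ij}\le0$ and $tm_{ij}\le\underline\Delta_{ij}$.

Both hold initially. When they hold, some unfrozen $(i,j)\in\mathcal E_p$ has $m_{ij}\ne0$. Otherwise $D(t)$ would lie in $\mathcal H'$, maximize $\langle\cdot,M\rangle$ over $\mathcal H$, and violate Assumption 1. So the pass finds a positive value of $t$, no smaller than the previous one, and the second property persists. Freezing cannot increase the norm, so the first persists too.

The frozen set grows at every pass but the last, so the routine stops. At that point $D(t)$ has norm $\epsilon$ and is the entry-wise projection of $tM$ onto $\mathcal H$. It therefore maximizes $t\langle Z,M\rangle-\frac12\|Z\|_F^2$ over $\mathcal H$. For $Z\in\mathcal H'$, this gives $t\langle Z-D(t),M\rangle\le\frac12(\|Z\|_F^2-\epsilon^2)\le0$. ∎

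In the proof of Theorem IV.3, $M_k$ is near $M$, and by (9) every element of $\operatorname{Sol}(M_k)$ is near $\Delta_{\rm opt}$. Assumption 1 is preserved by small changes of the pair and by positive scaling of the objective. For small $\eta$, Lemma A.2 therefore applies to $\operatorname{Re}(y_kx_k^*)$ at every step.

## References

[1] S. Liu, S. Martínez, and J. Cortés, "Iterative algorithms for assessing network resilience against structured perturbations," arXiv:2105.07080, 2021.

[2] N. Guglielmi and M. L. Overton, "Fast algorithms for the approximation of the pseudospectral abscissa and pseudospectral radius of a matrix," *SIAM J. Matrix Anal. Appl.*, vol. 32, pp. 1166–1192, 2011.

[3] P. Buttà, N. Guglielmi, and S. Noschese, "Computing the structured pseudospectrum of a Toeplitz matrix and its extreme points," arXiv:1202.0254, 2012.

[4] N. Guglielmi, C. Lubich, and S. Sicilia, "Rank-1 matrix differential equations for structured eigenvalue optimization," arXiv:2206.09338, 2022.

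[5] W. Ahmed and E. Mengi, "Approximation of the pseudospectral abscissa via eigenvalue perturbation theory," arXiv:2506.05535, 2025.

[6] M. V. Balashov, B. T. Polyak, and A. A. Tremba, "Gradient projection and conditional gradient methods for constrained nonconvex minimization," arXiv:1906.11580, 2019.

[7] J. C. Dunn, "Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals," *SIAM J. Control Optim.*, vol. 17, pp. 187–211, 1979.

[8] T. Kerdreux, A. d'Aspremont, and S. Pokutta, "Projection-free optimization on uniformly convex sets," arXiv:2004.11053, 2020.

[9] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[10] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[11] A. Greenbaum, R.-C. Li, and M. L. Overton, "First-order perturbation theory for eigenvalues and eigenvectors," arXiv:1903.00785, 2019.

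[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge University Press, 1985.

[13] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.
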